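# Linear Versus Nonlinear Reconstruction From Noisy Samples When Only the Noise Mean and Covariance Are Known

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider recovering a signal in an $m$-dimensional subspace of a real Hilbert space from $m$ noisy generalized samples, when the noise is specified only by its zero mean and positive definite covariance. Eldar characterized the linear reconstructions that no other linear reconstruction dominates in mean-squared error (MSE). We allow arbitrary measurable competitors, and require domination for every noise distribution in the model. On the entire subspace, the linear conditions remain necessary and sufficient for admissibility in every dimension. On a ball, we give an exact probabilistic criterion for the absence of a strictly dominating reconstruction. It reduces to the linear conditions when $m\le 2$, and in any dimension when the noise-free reconstruction operator is self-adjoint, as for the Tikhonov and minimax methods. In general, the linear conditions suffice once the squared radius is enlarged by a factor of at most $\lceil m/2\rceil$. Some enlargement is unavoidable: for every $m\ge3$, there is a sampling problem in which a linearly admissible reconstruction is improved by a nonlinear one, by a fixed amount, for all signals in the ball and all noise distributions.

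*Index Terms*—Admissibility, generalized sampling, minimax reconstruction, nonlinear reconstruction.

## I. INTRODUCTION

Most methods for recovering a signal from noisy samples are linear. One attraction of a linear method is that its mean-squared error (MSE) depends on the noise only through the first two moments, which are often all that the designer knows. It is natural to ask whether a nonlinear method could guarantee a smaller MSE from the same information.

We study this question in the framework of Eldar [1]. A deterministic signal lies in an $m$-dimensional subspace $\mathcal W$ of a Hilbert space, and its inner products with $m$ sampling vectors are observed in zero-mean noise of known covariance. The central results of [1] are necessary and sufficient conditions for a linear reconstruction to be admissible, on a ball and on all of $\mathcal W$. They build on [2], and belong to a theory of linear admissibility developed by Cohen [3], Rao [4], Hoffmann [5] for ellipsoidal constraints, and LaMotte [6] for general linear models. The competitors in [1] are themselves linear.

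Nonlinear competitors have been studied mainly for a fixed noise distribution. In white Gaussian noise, least squares is inadmissible when $m\ge3$ [7], and a linearly admissible estimator is admissible among all estimators exactly when at most two of its eigenvalues equal one [3]. Nonlinear improvements for colored Gaussian noise appear in [8]. These results use the form of the noise density. In the opposite direction, Stein's phenomenon is absent from problems with finite sample spaces [9], and admissibility is known in several finite-population and nonparametric problems [10], [11], where the covariance is not prescribed. Recent work on the Gauss–Markov theorem [12]–[14] compares linear and nonlinear estimators under moment assumptions, but requires the competitors to be unbiased.

Here we keep the noise model of [1] and place no restriction on the competitor. On the entire space, we show that the conditions of [1] characterize admissibility among all reconstructions, for every $m$.

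On a ball, the appropriate question is whether a *strictly* dominating reconstruction exists. Among linear methods this is equivalent to inadmissibility. We prove that none exists if and only if the given method is the conditional mean for some joint distribution of signal and noise that obeys the constraints of the model. By constructing such distributions, we show that the conditions of [1] exclude strict domination when $m\le2$, and when the noise-free reconstruction operator is self-adjoint. In the remaining cases they do so on a ball that is larger by an explicit factor. We then show that, for real signals, the conditions themselves are insufficient in every dimension $m\ge3$.

Several tools are classical. The link between undominated and Bayes procedures is due to Wald [15], and the limiting argument of Section V is Blyth's method [16]. The use of two-point distributions to prove optimality over a nonparametric family goes back to Hodges and Lehmann [17]. Linearity of the conditional mean for noise independent of the signal is studied in [18]. In our problem, the least favorable noise may vary with the signal, but its covariance may not. To our knowledge, the resulting characterizations and the obstruction in dimension three are new.

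Section II presents the model and the general criterion. Section III gives the positive results on a ball, and Section IV the counterexample. Section V treats signals without a norm bound. The two longer proofs are in the appendices.

## II. SAMPLING FRAMEWORK

All spaces are real; complex signals are discussed at the end of Section V. The adjoint is denoted by $(\cdot)^*$ and the matrix transpose by $(\cdot)^T$. For symmetric matrices, $A\preceq B$ and $A\prec B$ mean that $B-A$ is nonnegative definite and positive definite, respectively. We write $a_+=\max(a,0)$.

### A. Noisy Samples and Linear Reconstruction

Let $W,S:\mathbb R^m\to\mathcal H$ map the standard basis to bases of the reconstruction space $\mathcal W$ and the sampling space $\mathcal S$, where $\mathcal W\cap\mathcal S^\perp=\{0\}$. We observe

$$\mathbf y=S^*x+\mathbf n,\qquad x\in\mathcal W, \tag{1}$$

where $\mathbf n$ has mean zero and covariance $C\succ0$. A linear reconstruction has the form $\hat x=WG\mathbf y$.

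Let $U:\mathbb R^m\to\mathcal W$ be an isometry, and identify $x$ with its coordinate vector $U^*x$. The matrix $H=S^*U$ is invertible, so (1) is equivalent to

$$u=H^{-1}\mathbf y=x+e,\qquad \operatorname{Cov}(e)=K:=H^{-1}CH^{-T}. \tag{2}$$

The reconstruction $WG\mathbf y$ becomes $Au$, where $A=U^*WGS^*U$ represents the noise-free operator $WGS^*$ on $\mathcal W$. Its MSE is

$$\epsilon(A,x)=\|(I-A)x\|^2+\operatorname{Tr}(AKA^T). \tag{3}$$

We call $A$ *linearly admissible* on a set if no linear reconstruction dominates it there. In these coordinates, [1, Theorem 7] states that $A$ is linearly admissible on $\mathcal W$ if and only if

$$AK=KA^T,\qquad 0\preceq AK\preceq K. \tag{4}$$

Similarly, [1, Theorem 4 and Appendix A] show that $A$ is linearly admissible on $\mathcal B_L=\{x\in\mathcal W:\|x\|\le L\}$ if and only if

$$AK=KA^T,\qquad 0\preceq AK\prec K, \tag{5}$$

and

$$\operatorname{Tr}(M)\le L^2,\qquad M:=(I-A)^{-1}AK. \tag{6}$$

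The matrices satisfying (5) are exactly those of the form $A=M(M+K)^{-1}$ with $M\succeq0$.

Under (4), the matrix $K^{-1/2}AK^{1/2}$ is symmetric with eigenvalues $a_i\in[0,1]$. Diagonalizing it gives an invertible $V=[v_1,\dots,v_m]$ with

$$K=VV^T,\qquad A=V\operatorname{diag}(a_1,\dots,a_m)V^{-1}. \tag{7}$$

Under (5), every $a_i<1$, and

$$M=\sum_i s_i^2v_iv_i^T,\qquad s_i^2=\frac{a_i}{1-a_i}. \tag{8}$$

### B. Comparison With Arbitrary Reconstructions

Let $\mathcal N$ be the set of all distributions on $\mathbb R^m$ with mean zero and covariance $K$. A *reconstruction* is any Borel map $\phi:\mathbb R^m\to\mathbb R^m$, and its MSE is

$$\epsilon(\phi,x,\nu)=\int\|\phi(x+e)-x\|^2\,d\nu(e),\qquad \nu\in\mathcal N.$$

We say that $\phi$ *dominates* $A$ on $\mathcal U$ if

$$\epsilon(\phi,x,\nu)\le\epsilon(A,x)\qquad\text{for all }x\in\mathcal U,\ \nu\in\mathcal N, \tag{9}$$

with strict inequality for some $(x,\nu)$. It *strictly dominates* $A$ if the inequality is strict for every $(x,\nu)$. We call $A$ *admissible* if no reconstruction dominates it, and *weakly admissible* if none strictly dominates it.

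For linear competitors the two notions agree. Indeed, if a matrix $B$ dominates $A$, then by (3) the matrix $(A+B)/2$ improves on $A$ by at least $\frac14\operatorname{Tr}((A-B)K(A-B)^T)>0$ at every $x$. Thus weak admissibility implies linear admissibility.

For arbitrary competitors on a ball, only the weak notion is informative. Projecting $Au$ onto $\mathcal B_L$ never increases the error, and it lowers the MSE in Gaussian noise whenever $A\ne0$. What matters is whether an improvement can be guaranteed for every signal and noise distribution.

*Definition 1:* Square-integrable random vectors $(X,Y)$ form a *matched pair* for $A$ on $\mathcal U$ if, almost surely, $X\in\mathcal U$ and

$$E[Y|X]=X,\qquad \operatorname{Cov}(Y|X)=K,\qquad E[X|Y]=AY. \tag{10}$$

For a matched pair, the relation $E[(AY-X)Y^T]=0$ reads

$$A\big(E[XX^T]+K\big)=E[XX^T]. \tag{11}$$

Hence (5) holds and $E[XX^T]=M$. Linear admissibility on $\mathcal B_L$ asks only for a distribution on the ball with second moment $M$. The next theorem, which is the counterpart of [1, Theorem 1], identifies what more is needed against nonlinear methods.

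*Theorem 1:* Consider the model (2), and let $\mathcal U\subset\mathcal W$ be nonempty and compact.

1) A linear reconstruction $A$ is weakly admissible on $\mathcal U$ if and only if it has a matched pair on $\mathcal U$.

2) If it has none, then there are a matrix $B$, a continuous compactly supported map $h$, and $\gamma>0$ such that $\phi(u)=Bu+h(u)$ satisfies

$$\epsilon(\phi,x,\nu)\le\epsilon(A,x)-\gamma\qquad\text{for all }x\in\mathcal U,\ \nu\in\mathcal N. \tag{12}$$

*Proof:* See Appendix A. ∎

## III. MSE PERFORMANCE ON A BALL

### A. Conditions for Weak Admissibility

We now turn Theorem 1 into conditions that can be checked directly. Let $r$ be the number of distinct eigenvalues of $A$, and define

$$\kappa=\min\left\{\left\lceil\frac m2\right\rceil,\ r,\ \frac{\lambda_{\max}(K)}{\lambda_{\min}(K)}\right\}. \tag{13}$$

*Theorem 2:* Consider the model (2) on $\mathcal B_L$.

1) If $m\le2$, or if $A$ is symmetric, then $A$ is weakly admissible if and only if (5) and (6) hold.

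2) For arbitrary $m$ and $A$, conditions (5) and (6) are necessary for weak admissibility, while (5) and $\kappa\operatorname{Tr}(M)\le L^2$ are sufficient.

*Proof:* Necessity holds because weak admissibility implies linear admissibility. For sufficiency, we assume (5) and construct matched pairs in two ways.

*A product construction.* Fix $s\ge0$ and put $c=\sqrt{1+s^2}$. Let $\xi=\pm s$ with equal probabilities, and let $\eta\in\{\pm c\}$ satisfy

$$\Pr(\eta=\pm c\,|\,\xi)=\tfrac12(1\pm\xi/c). \tag{14}$$

Then

$$E[\eta|\xi]=\xi,\qquad \operatorname{Var}(\eta|\xi)=1,\qquad E[\xi|\eta]=\frac{s^2}{1+s^2}\,\eta. \tag{15}$$

Take independent pairs $(\xi_i,\eta_i)$ with the parameters $s_i$ of (8). By (7), the vectors $X=\sum_i\xi_iv_i$ and $Y=\sum_i\eta_iv_i$ satisfy (10). It remains to bound $\|X\|$.

The block of columns of $V$ belonging to one eigenvalue may be multiplied on the right by an orthogonal matrix without affecting (7). We can therefore choose the columns within each block to be mutually orthogonal. The component of $X$ in each eigenspace then has constant norm, and the squares of these norms sum to $\sum_is_i^2\|v_i\|^2=\operatorname{Tr}(M)$.

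If $A$ is symmetric, its eigenspaces are orthogonal, so $\|X\|^2=\operatorname{Tr}(M)$. This proves part 1 for symmetric $A$, including $m=1$. For general $A$, the Cauchy–Schwarz inequality gives $\|X\|^2\le r\operatorname{Tr}(M)$. Moreover, $V^TV$ and $K$ have the same eigenvalues, so

$$\|X\|^2\le\lambda_{\max}(K)\sum_is_i^2\le\frac{\lambda_{\max}(K)}{\lambda_{\min}(K)}\operatorname{Tr}(M).$$

*A planar construction.* Let $m=2$, and choose orthonormal coordinates in which $K=\operatorname{diag}(k_1,k_2)$. Let $\rho=M_{12}/\sqrt{M_{11}M_{22}}$, with $\rho=0$ if the denominator vanishes. Draw $(\sigma_1,\sigma_2)\in\{\pm1\}^2$ with probabilities $(1+\rho\sigma_1\sigma_2)/4$, and set $X_i=\sigma_i\sqrt{M_{ii}}$. Then

$$E[XX^T]=M,\qquad \|X\|^2=\operatorname{Tr}(M).$$

Given $X$, let $Y_1,Y_2$ be independent, where $Y_i$ has mean $X_i$ and takes the two values $\pm c_i$, with $c_i=\sqrt{M_{ii}+k_i}$. The first two equations in (10) hold.

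The pair $(-X,-Y)$ has the same distribution as $(X,Y)$. Thus $E[X|Y]$ is an odd function on the four points $\pm(c_1,c_2)$ and $\pm(c_1,-c_2)$. Since $(c_1,c_2)$ and $(c_1,-c_2)$ form a basis, every such function is the restriction of a linear map. By the calculation leading to (11), this map is $M(M+K)^{-1}=A$. Part 1 follows.

Finally, for general $m$, divide the indices into $\lceil m/2\rceil$ groups $J$ of size at most two. On the span of $\{v_i:i\in J\}$, apply the one- or two-dimensional construction to

$$K_J=\sum_{i\in J}v_iv_i^T,\qquad M_J=\sum_{i\in J}s_i^2v_iv_i^T.$$

This gives a pair $(X_J,Y_J)$ with $E[X_J|Y_J]=AY_J$ and $\|X_J\|^2=\operatorname{Tr}(M_J)$. Take these pairs independent and add them. The spans form a direct sum, so $X=\sum_JX_J$ and $Y=\sum_JY_J$ determine their summands, and (10) holds. The Cauchy–Schwarz inequality gives $\|X\|^2\le\lceil m/2\rceil\operatorname{Tr}(M)$. ∎

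If $K$ is a multiple of the identity, then (5) forces $A$ to be symmetric. In that case the conditions of [1, Theorem 4] characterize weak admissibility for all linear reconstructions, in every dimension.

### B. Tikhonov and Minimax Reconstruction

The two admissible designs for norm-bounded signals in [1, Section IV] have symmetric $A$. Their optimality therefore extends to nonlinear competitors.

*Proposition 1:* Consider the model (2) on $\mathcal B_L$, with $L>0$.

1) The Tikhonov reconstruction $A=(I+\lambda K)^{-1}$, with fixed $\lambda>0$, is weakly admissible if and only if $\lambda\ge m/L^2$.

2) The linear minimax reconstruction $A=aI$, with $a=L^2/(L^2+\operatorname{Tr}K)$, is minimax among all reconstructions:

$$\inf_\phi\ \sup_{x\in\mathcal B_L,\ \nu\in\mathcal N}\epsilon(\phi,x,\nu)=\frac{L^2\operatorname{Tr}K}{L^2+\operatorname{Tr}K}. \tag{16}$$

*Proof:* In part 1, $M=I/\lambda$, and Theorem 2 applies. In part 2, the MSE (3) is largest on the sphere $\|x\|=L$, where it equals the right side of (16). Here $\operatorname{Tr}(M)=L^2$, so the product construction gives a matched pair with $\|X\|=L$. For every $\phi$, the supremum in (16) is at least

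$$E\|\phi(Y)-X\|^2\ge E\|AY-X\|^2,$$

and the last quantity equals the right side of (16). ∎

## IV. NONLINEAR DOMINATION IN THREE OR MORE DIMENSIONS

The factor $\kappa$ in Theorem 2 cannot be replaced by one. For $\alpha,\beta>0$, let

$$R=\begin{bmatrix}1&1/2&1/4\\1/2&1&1/2\\1/4&1/2&1\end{bmatrix},\qquad T=\operatorname{diag}(1,\beta,\beta),$$

and define

$$K=\alpha T^2,\qquad A=TR(R+\alpha I)^{-1}T^{-1}. \tag{17}$$

This covariance arises, for example, from white noise $C=I$ and sampling vectors $S=UK^{-1/2}$. We have $A=M(M+K)^{-1}$ with $M=TRT$. Hence $A$ is linearly admissible on $\mathcal B_L$ exactly when $L^2\ge1+2\beta^2$.

*Theorem 3:* There is a $\delta>0$ with the following property. Suppose that

$$0<\alpha\le\delta,\qquad \beta>0,\qquad 1+2\beta^2\le L^2\le1+\delta. \tag{18}$$

Then the reconstruction (17) is linearly admissible on $\mathcal B_L\subset\mathbb R^3$, but some continuous nonlinear reconstruction satisfies (12) on $\mathcal B_L$ with $\gamma>0$. For every $m>3$, the same holds for $A\oplus0$ with noise covariance $K\oplus I_{m-3}$.

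*Proof:* See Appendix B. ∎

The proof examines a hypothetical matched pair as $\alpha\to0$ and $L\to1$. In the limit, the norm constraint forces the first coordinate of the rescaled signal to equal $\pm1$. The constant noise covariance then forces the second coordinate to equal $\pm1$ as well. Together, these restrictions leave the third coordinate too little room to have the variance required by (11).

Combining Theorems 2 and 3, linear admissibility on a ball implies weak admissibility for all real sampling problems of dimension $m$ if and only if $m\le2$.

## V. MSE PERFORMANCE WITHOUT A NORM BOUND

On the entire space there is no dimensional threshold, and we obtain admissibility in the full sense.

*Theorem 4:* Consider the model (2), with any $m\ge1$. A linear reconstruction $A$ is admissible on $\mathcal W$ among all reconstructions if and only if (4) holds. Moreover, under (4), every $\phi$ satisfying (9) on $\mathcal W$ obeys $\phi(u)=Au$ for all $u$.

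*Proof:* If (4) fails, then a linear reconstruction dominates $A$ by [1, Theorem 7]. Suppose that (4) and (9) hold. We first show that $\phi(u)=Au$ almost everywhere.

In (7), let $J=\{i:a_i=1\}$ and $k=|J|$. Fix $w\in\mathbb R^J$ and $s>0$, and put $c=\sqrt{1+s^2}$. Define independent pairs $(\xi_i,\eta_i)$ as follows.

- For $i\in J$, take the pair in (14) and add $w_i+c$ to both members. Then $\eta_i=w_i$ with probability $1/2$, and $|E[\xi_i|\eta_i]-\eta_i|=1/c$ by (15).
- For $i\notin J$, let $\xi_i$ be Gaussian with mean zero and variance $a_i/(1-a_i)$, and obtain $\eta_i$ by adding an independent standard Gaussian. Then $E[\xi_i|\eta_i]=a_i\eta_i$.

Set $X=V\xi$, $Y=V\eta$ and $Z=E[X|Y]$. The conditional distribution of $Y-X$ given $X$ belongs to $\mathcal N$, and

$$\|Z-AY\|\le d_s:=\sqrt k\,\|V\|/c.$$

Averaging (9) gives $E\|\phi(Y)-X\|^2\le E\|AY-X\|^2<\infty$. Subtracting $E\|Z-X\|^2$ from both sides yields $E\|\phi(Y)-Z\|^2\le d_s^2$, and hence

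$$E\|\phi(Y)-AY\|^2\le4d_s^2.$$

The event $\{\eta_J=w\}$ has probability $2^{-k}$. Given this event, the remaining coordinates of $\eta$ have a nondegenerate Gaussian distribution $\mu$ that does not depend on $s$. Therefore

$$\int\big\|\phi(V(w,w'))-AV(w,w')\big\|^2\,d\mu(w')\le2^{k+2}d_s^2,$$

where the integral is a point evaluation if $k=m$. Letting $s\to\infty$ shows that it vanishes. Since $w$ was arbitrary, Fubini's theorem gives $\phi(u)=Au$ for almost every $u$.

Now fix any $u_0$, and put $x=Au_0$ and $d=u_0-x$. For small $p>0$, the matrix

$$K_p=\frac1{1-p}\Big(K-\frac p{1-p}\,dd^T\Big)$$

is positive definite. Let the noise equal $d$ with probability $p$, and otherwise be Gaussian with mean $-pd/(1-p)$ and covariance $K_p$. Its distribution $\nu$ belongs to $\mathcal N$. The two reconstructions agree almost surely on the Gaussian component, so

$$\epsilon(\phi,x,\nu)-\epsilon(A,x)=p\,\|\phi(u_0)-Au_0\|^2.$$

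By (9), $\phi(u_0)=Au_0$. ∎

In particular, the consistent reconstruction $A=I$ is admissible for every $m$. Any other reconstruction, including one of Stein type, has larger MSE for some signal and some noise with covariance $K$.

Theorems 1, 2 and 4 also hold for complex signals when the noise is constrained only by $E\mathbf n=0$ and $E[\mathbf n\mathbf n^*]=C$. Transposes become adjoints, and real parts are taken in Appendix A. In the planar construction, the phases of the basis vectors are chosen to make $M_{12}$ real. In the last proof, the Gaussian variables are taken circular. Theorem 3 is asserted only for real signals.

## VI. CONCLUSION

We compared linear reconstructions with arbitrary ones when only the mean and covariance of the noise are specified. On the entire space, the conditions of [1] characterize admissibility among all reconstructions. On a ball, they characterize the absence of strict domination when $m\le2$ or the noise-free operator is self-adjoint. For real signals, they can fail to exclude it in each dimension $m\ge3$.

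Two questions remain open. For nonsymmetric $A$ with $m\ge3$ and $\operatorname{Tr}(M)\le L^2<\kappa\operatorname{Tr}(M)$, Theorem 1 is exact, but we have not reduced it to a matrix condition. Also, Theorem 3 is proved by compactness and separation, and gives neither a value of $\delta$ nor a formula for the dominating reconstruction.

## APPENDIX A
## PROOF OF THEOREM 1

Suppose that $(X,Y)$ is a matched pair and that $\phi$ strictly dominates $A$. The conditional distribution of $Y-X$ given $X$ belongs to $\mathcal N$ almost surely, and $\epsilon(A,\cdot)$ is bounded on $\mathcal U$. Averaging gives $E\|\phi(Y)-X\|^2<E\|AY-X\|^2$, which is impossible because $AY=E[X|Y]$. It therefore suffices to prove part 2. Assume that there is no matched pair.

Let $\Theta$ be the set of distributions of square-integrable pairs $(X,Y)$ on $\mathcal U\times\mathbb R^m$ with $E[Y|X]=X$ and $\operatorname{Cov}(Y|X)\preceq K$. Equivalently, for every continuous $g\ge0$ on $\mathcal U$ and every $v\in\mathbb R^m$,

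$$E[g(X)(Y-X)]=0,\qquad E\big[g(X)(v^T(Y-X))^2\big]\le v^TKv\,E[g(X)]. \tag{19}$$

Thus $\Theta$ is convex. Its second moments are uniformly bounded, so it is tight and $Y$ is uniformly integrable over it. The equality in (19) passes to weak limits by uniform integrability, and the inequality does so by lower semicontinuity. Hence $\Theta$ is weakly compact.

For $\theta\in\Theta$, put $M_\theta=E_\theta[XX^T]$. For a matrix $B$ and a continuous compactly supported $h:\mathbb R^m\to\mathbb R^m$, define

$$\Phi_\theta(B,h)=E_\theta\big[h(Y)^T(AY-X)\big]+\operatorname{Tr}\big(B^T[(A-I)M_\theta+AK]\big).$$

This expression is continuous and affine in $\theta$, and linear in $(B,h)$.

We claim that no $\Phi_\theta$ vanishes identically. If one did, then under $\theta$,

$$E[X|Y]=AY,\qquad A(M_\theta+K)=M_\theta. \tag{20}$$

The second equation gives (5) and $M_\theta=M$. Write $K(X)=\operatorname{Cov}(Y|X)$. The first equation gives $A(M_\theta+E[K(X)])=M_\theta$, so that $A\,E[K-K(X)]=0$. Since $K-K(X)\succeq0$, it follows that

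$$A(K-K(X))=0\quad\text{almost surely}. \tag{21}$$

Apply $V^{-1}$ from (7) to $X$ and $Y$, so that $K=I$ and $A=\operatorname{diag}(a_i)$. If $a_i=0$, then $X_i=0$ by (8). By (21), the coordinates $Y_i$ with $a_i>0$ have the identity as their conditional covariance matrix. Replace each $Y_i$ with $a_i=0$ by a standard Gaussian independent of all the other variables. The conditional covariance of $Y$ becomes $I$, and its conditional mean is still $X$. The relation $E[X|Y]=AY$ is preserved, because $AY$ involves only the unchanged coordinates. Returning to the original coordinates gives a matched pair. This contradiction proves the claim.

By compactness, there are finitely many $(B_j,h_j)$ such that the vector $(\Phi_\theta(B_j,h_j))_j$ is nonzero for every $\theta\in\Theta$. These vectors form a compact convex set. Separating it from the origin gives a linear combination $(B,h)$ of the $(B_j,h_j)$ with

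$$\Phi_\theta(B,h)\le-1\qquad\text{for all }\theta\in\Theta.$$

Let $\psi(u)=Bu+h(u)$. For $x\in\mathcal U$ and $\nu\in\mathcal N$, let $\theta$ be the distribution of $(x,x+e)$ with $e\sim\nu$. Since the noise covariance is exactly $K$,

$$\Phi_\theta(B,h)=E[\psi(Y)^T(AY-x)].$$

Also, $E\|\psi(Y)\|^2\le c$ for a constant $c>0$ independent of $x$ and $\nu$. Thus $\phi(u)=Au+\psi(u)/c$ satisfies

$$\epsilon(\phi,x,\nu)-\epsilon(A,x)\le-\frac2c+\frac1c=-\frac1c.$$

This map has the required form. ∎

## APPENDIX B
## PROOF OF THEOREM 3

Linear admissibility was verified in Section IV. It suffices to treat $m=3$: in higher dimensions, we apply the three-dimensional dominating map to the first three coordinates and estimate the others by zero.

By Theorem 1, we must exclude matched pairs under (18) for some $\delta>0$. Suppose instead that they exist along a sequence with $\alpha_n\to0$ and $L_n\to1$. Multiply both members of the $n$th pair by the corresponding $T^{-1}$, and denote the result by $(X,Y)$, suppressing $n$. Define

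$$P=R^{-1}=\frac13\begin{bmatrix}4&-2&0\\-2&5&-2\\0&-2&4\end{bmatrix},\qquad P_n=(R+\alpha_nI)^{-1},$$

and

$$A_n=I-\alpha_nP_n=(I+\alpha_nP)^{-1}.$$

Let $Z=E[X|Y]=A_nY$ and $\Delta=Z-X$. From (10) and (11),

$$E[XX^T]=R,\qquad |X_1|\le L_n,\qquad E[\Delta|Z]=0, \tag{22}$$

$$E[\Delta|X]=-\alpha_nP_nX,\qquad E[\Delta\Delta^T|X]=\alpha_nA_n^2+\alpha_n^2P_nXX^TP_n. \tag{23}$$

### A. A Limiting Distribution

We first show that $X$ and $Z$ are bounded uniformly for large $n$. Let $\Omega_n$ be the closed convex hull of the support of $X$. Conditional expectations preserve closed convex sets, so $Z\in\Omega_n$ and $A_nX=E[Z|X]\in\Omega_n$ almost surely. It follows that $A_n\Omega_n\subseteq\Omega_n$. With $e_1=(1,0,0)^T$, we obtain

$$|e_1^TA_n^kx|\le L_n\qquad\text{for all }x\in\Omega_n,\ k\ge0. \tag{24}$$

The vectors $e_1,Pe_1,P^2e_1$ are linearly independent. Since $P$ is a polynomial in $\exp(-P)$, the Cayley–Hamilton theorem shows that the vectors $\exp(-jP)e_1$, $j=0,1,2$, also span $\mathbb R^3$.

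For $k_n=\lfloor1/\alpha_n\rfloor$, we have $A_n^{k_n}\to\exp(-P)$. The matrices with rows $e_1^TA_n^{jk_n}$, $j=0,1,2$, therefore have uniformly bounded inverses for large $n$. By (24), the corresponding sets $\Omega_n$ lie in one fixed ball.

Passing to a subsequence, the distribution of $X$ converges weakly to a compactly supported distribution $\pi$, with

$$\int xx^T\,d\pi=R. \tag{25}$$

Under $\pi$, we have $|x_1|\le1$ and $\int x_1^2\,d\pi=1$. Hence $x_1=\pm1$ almost surely.

### B. An Inequality for a Binary Coordinate

Let $j$ be any index such that $x_j=\pm1$ almost surely under $\pi$. Write $x=(s,t)$, where $s=x_j$ and $t\in\mathbb R^2$ contains the other coordinates. For $\sigma\in\{\pm1\}$, define

$$p=P_{jj},\qquad \ell(t)=\sum_{i\ne j}P_{ji}x_i,\qquad b_\sigma(t)=p+\sigma\ell(t).$$

*Lemma 1:* For each $\sigma\in\{\pm1\}$ and every convex $f\in C^2(\mathbb R^2)$,

$$2\int_{\{s=\sigma\}}b_\sigma(t)f(t)\,d\pi\ \ge\ \int f(t)\,d\pi. \tag{26}$$

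*Proof:* For the $n$th pair, split the coordinates in the same way:

$$X=(s,t),\qquad Z=(\zeta,\tau),\qquad \Delta=(\Delta_s,\Delta_t).$$

At finite $n$, the variable $s$ need not be binary. Let $D(a,b)=f(a)-f(b)-\nabla f(b)^T(a-b)\ge0$, and consider

$$F=(1-\zeta^2)D(t,\tau)+(1-\sigma s)(1+\sigma\zeta)D(\tau,t). \tag{27}$$

Expanding gives the identity

$$\begin{aligned}F={}&\sigma(1+\sigma\zeta)f(\tau)\Delta_s+(1-\zeta^2)\nabla f(\tau)^T\Delta_t\\&-f(t)\big[(s+\sigma)\Delta_s+\Delta_s^2\big]-\big[1-s^2+(\sigma-s)\Delta_s\big]\nabla f(t)^T\Delta_t.\end{aligned}$$

The first line has mean zero, because $E[\Delta|Z]=0$. We evaluate the second line by conditioning on $X$. By (23), uniformly on the fixed ball,

$$\alpha_n^{-1}E[\Delta|X]=-PX+o(1),\qquad \alpha_n^{-1}E[\Delta\Delta^T|X]=I+o(1).$$

The term in $\Delta_s\Delta_t$ therefore vanishes in the limit. So does the term containing $1-s^2$, since $s^2=1$ under $\pi$. Consequently,

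$$\lim_n\frac{E[F]}{\alpha_n}=\int f(t)\big[(s+\sigma)(Px)_j-1\big]\,d\pi=2\int_{\{s=\sigma\}}b_\sigma f\,d\pi-\int f\,d\pi. \tag{28}$$

It remains to show that this limit is nonnegative. The two coefficients in (27) are nonnegative when $|s|,|\zeta|\le1$. To control the other values, let $g(a)=\operatorname{sign}(a)(|a|-1)_+$. On the fixed ball, both $D$ terms are at most a constant times $\|\Delta\|^2$. Thus, for a constant $c$ independent of $n$,

$$F\ge-c\,\|\Delta\|^2\big(|g(s)|+|g(\zeta)-g(s)|\big). \tag{29}$$

Weak convergence gives $E|g(s)|\to0$. Hence $E[\|\Delta\|^2|g(s)|]=o(\alpha_n)$ by (23).

The function $g$ is nondecreasing and 1-Lipschitz, so (22) and (23) give

$$E(g(\zeta)-g(s))^2\le E\big[(g(\zeta)-g(s))\Delta_s\big]=\alpha_nE\big[g(s)(P_nX)_j\big]=o(\alpha_n).$$

Since $\Delta$ is uniformly bounded, (23) also gives $E\|\Delta\|^4=O(\alpha_n)$. By the Cauchy–Schwarz inequality,

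$$E\big[\|\Delta\|^2|g(\zeta)-g(s)|\big]=o(\alpha_n).$$

Substituting in (29) shows that the limit (28) is nonnegative. ∎

*Lemma 2:* With the same notation, the following hold under $\pi$.

1) An affine function of $t$ that is nonnegative almost surely on $\{s=\sigma\}$ is nonnegative almost surely.

2) $\ell(t)^2=p^2-p$ almost surely.

*Proof:* If $q$ is the affine function in part 1, apply (26) to $f=((-q)_+)^3$. The left side is zero, so $f=0$ almost surely.

For part 2, first take $f=((\frac12-b_\sigma)_+)^3$. Wherever $f>0$, we have $2\,\mathbf 1_{\{s=\sigma\}}b_\sigma f<f$. Thus (26) forces $b_\sigma\ge\frac12$ almost surely, for both signs $\sigma$.

Next, extend the function $1/b$ from $[\frac12,\infty)$ to a convex $C^2$ function on $\mathbb R$, using its second-order Taylor polynomial at $\frac12$. Compose this extension with $b_\sigma$ and apply (26). This gives

$$2\pi(s=\sigma)\ge\int\frac{d\pi}{b_\sigma}.$$

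Adding the inequalities for the two signs, we obtain

$$1\ge\int\frac p{p^2-\ell^2}\,d\pi, \tag{30}$$

where $p^2-\ell^2=b_1b_{-1}\ge\frac14$. On the other hand, $\ell=(Px)_j-px_j$, so (25) gives

$$\int\ell^2\,d\pi=(PRP)_{jj}-2p(PR)_{jj}+p^2R_{jj}=p^2-p.$$

Thus $p^2-\ell^2$ has mean $p$. By Jensen's inequality, the integral in (30) is at least one, with equality only if $p^2-\ell^2=p$ almost surely. ∎

### C. Completion of the Proof

Apply part 2 of Lemma 2 with $j=1$. Here $p=4/3$ and $\ell=-2x_2/3$, so $x_2^2=1$ almost surely.

The lemma therefore also applies with $j=2$. Now $p=5/3$ and $\ell=-2(x_1+x_3)/3$, so

$$|x_1+x_3|=\sqrt{5/2}\quad\text{almost surely}.$$

It follows that $x_3\le\sqrt{5/2}-1$ on $\{x_1=1\}$, and that $x_3\ge1-\sqrt{5/2}$ on $\{x_1=-1\}$. By part 1 of Lemma 2 with $j=1$, both inequalities hold almost surely. Hence

$$|x_3|\le\sqrt{5/2}-1<1\quad\text{almost surely}.$$

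This contradicts $\int x_3^2\,d\pi=1$ in (25), and proves the theorem. ∎
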